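# The Degree of Planning: How Complex Must a Near-Optimal Task-Conditioned Policy Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalist agent can plan afresh for every task, or it can store the outcome of planning in one task-conditioned policy. Zhang, Huang and Du (2026) showed that storing it *exactly* can require action scores whose degree in the task feature is at least the number of actions $A$. We ask what degree is needed to act $\epsilon$-optimally, and answer in three regimes. When the task dimension $d'$ is unrestricted, the degree is $\tilde\Theta(A^{(H-1)/2}/\epsilon)$ for every fixed horizon $H$. With two actions and two steps, it is $\Theta(\min\{\sqrt{d'/\epsilon},\,1/\epsilon\})$. When the number of actions is unrestricted, it is $\Theta(d'/\sqrt\epsilon)$ for every fixed horizon. The representational gap between planners and policies therefore survives approximation and can be exponential in the horizon. Choosing a good action is cheaper than approximating its value only when the task dimension is small. In the two-action, two-step case, this advantage ends at $d'\asymp1/\epsilon$.

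## 1 Introduction

Whether a robot should plan with a world model or execute a learned policy depends partly on what each approach must represent. When tasks share their dynamics and rewards are linear in a task feature, a planner's model depends on the task in the simplest possible way. A policy must instead represent the result of optimizing that model.

Zhang et al. (2026) measure this difference by polynomial degree. They study classifier policies, which play the action with the highest score, and construct a two-step linear MDP whose optimal policy requires scores of degree at least $A$. In that instance, however, the two competing first actions differ in value by at most $\frac12(1-\cos\frac\pi A)\le\pi^2/(4A^2)$. A classifier of degree one is therefore $O(A^{-2})$-optimal. As their degree bound grows, the cost of ignoring it vanishes.

In this work, we study the degree needed to lose at most $\epsilon$ on every task. This differs from polynomial approximation of the value function. Multiplying all scores by a positive function does not change a classifier, so classifiers implicitly use rational functions, which can approximate far better than polynomials. The main issue is how much of this extra power remains when tasks have many parameters.

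Our contributions are: (i) the dimension-free degree $\tilde\Theta(A^{(H-1)/2}/\epsilon)$, at which classifying is essentially as hard as approximating values; (ii) the full dependence on the task dimension for two actions and two steps, up to absolute constants; and (iii) the sharp dependence on the task dimension when actions are unrestricted.

## 2 Related Works

We discuss the closest results here, and credit the sources of our techniques in Appendix A.

Dong et al. (2020), Zhu et al. (2024) and Feng and Zhong (2024) give MDPs whose models are simpler than their optimal policies or values, as functions of the *state*. Following Zhang et al. (2026), we measure complexity as a function of the *task*.

Newman (1964) discovered the advantage of rational over polynomial approximation for $|x|$. Popov (1977) obtained the rate $n^{-2}$ for univariate functions whose derivative has bounded variation, and Khatamov (1995) studied functions of several variables with convex derivatives. These results concern a fixed dimension, whereas our subject is the dependence on dimension.

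Beigel et al. (1995) and Klivans and Servedio (2008) built low-degree classifiers for intersections of halfspaces. In the other direction, Bouland et al. (2017) showed that a gapped majority turns the approximate degree of a Boolean function into threshold degree. A random transition plays this role in our lower bounds.

## 3 Methods

### 3.1 Building Low-Degree Classifiers

**Multilevel value iteration.** Replacing every maximum in value iteration by a polynomial multiplies the degree by about $1/\epsilon$ at each step. We instead write the next value as a sum of increasingly accurate corrections. Accurate corrections have high degree but small range, so the factor $1/\epsilon$ is paid only once.

**Shared denominators.** Adding rational functions normally adds their degrees, so averaging over many next states looks expensive. By convex separation, it suffices to find a good denominator for one task distribution at a time. We build it from the orthogonal polynomials of that distribution, and it serves all next states at once.

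### 3.2 Building Indistinguishable Tasks

Each lower bound consists of two task distributions that require different first actions but have the same low-degree moments. The required action must differ on the *entire* supports, since a score may be very large on a rare task. We achieve this with polynomials over finite fields in Theorem 1, with two point sets having equal power sums in Theorem 2, and by counting dimensions in Theorem 3.

## 4 Theoretical Insights

We state the results here and prove them in Appendix B.

**Setting.** Tasks share a countable state space, $A$ actions, a horizon $H$ and transition kernels $\mathbb P_h$. We identify a task $c$ with its feature $x=\psi(c)$, which ranges over a compact set $X\subset\mathbb R^{d'}$. The mean reward $r_h(s,a;x)$ is linear in $x$ and lies in $[0,1]$ on $X$. This includes linear MDPs with rewards $\phi(s,a)^\top\Theta_h\psi(c)$.

A *classifier of degree $n$* plays $\arg\max_a f_h(s,a;x)$, where each $f_h(s,a;\cdot)$ is a polynomial of total degree at most $n$. Ties go to the smallest action index. The classifier $\pi$ is *$\epsilon$-optimal* if $V_1^*(s;x)-V_1^\pi(s;x)\le\epsilon$ for all $s$ and all $x\in X$.

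Let $N(\epsilon;d',A,H)$ be the least $n$ such that every instance with these parameters has an $\epsilon$-optimal classifier of degree $n$. An argument $\infty$ denotes the supremum over finite values. Throughout, $A,H\ge2$, $d'\ge3$ and $0<\epsilon\le1/500$.

### 4.1 Does the Gap Survive Approximation

**Theorem 1 (Unrestricted task dimension).** *Let $L=A^{H-1}$.*

**(i)** *For a constant $C_H$ depending only on $H$,*
$$N(\epsilon;\infty,A,H)\le C_H\,\frac{\sqrt L}{\epsilon}\,\log^{O(H)}\frac A\epsilon .$$
*The scores can be chosen within $\epsilon$ of $Q^*$ and, in a linear MDP, linear in $\phi(s,a)$.*

**(ii)** *$N(\epsilon;\infty,A,H)\ge\sqrt L/(640\,\epsilon)$. This is witnessed by an instance whose number of states and task dimension are $\tilde O(L^2/\epsilon^4)$.*

For $H=2$, the approximate counterpart of the degree-$A$ bound of Zhang et al. is thus $\sqrt A/\epsilon$. For long horizons, two actions and a constant tolerance already force degree $\Omega(2^{H/2})$. Since the upper bound approximates $Q^*$ itself, classifiers gain at most logarithmic factors over value approximation in this regime.

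### 4.2 When Is Acting Cheaper Than Evaluating

Approximating $Q^*$ requires degree $\Omega(1/\epsilon)$ even with two actions, two steps and $d'=3$ (Lemma 3 with $L=2$). In low dimension a classifier does better.

**Theorem 2 (Crossover).** *With absolute implied constants:*

**(i)** $N(\epsilon;d',2,2)=O\big(\min\{\sqrt{d'/\epsilon},\ 1/\epsilon\}\big)$.

**(ii)** $N(\epsilon;d',A,H)=\Omega\big(\min\{\sqrt{d'/\epsilon},\ 1/\epsilon\}\big)$ *for all $A,H\ge2$.*

In the language of approximation theory, consider convex combinations of functions $|\ell(x)|$, with $\ell$ linear and bounded by one on $X\subset\mathbb R^{d'}$. The proofs show that their worst-case error under rational approximation of degree $n$ has order $\min\{d'/n^2,\,1/n\}$.

With many actions, the dependence on the dimension changes from $\sqrt{d'}$ to $d'$.

**Theorem 3 (Unrestricted actions).**

**(i)** $N(\epsilon;d',\infty,H)\le8d'\lceil H/\sqrt\epsilon\,\rceil$.

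**(ii)** $N(\epsilon;d',\infty,H)\ge\frac1{12}(d'-1)\sqrt{(H-1)/\epsilon}$.

In particular, the exponential degree of Theorem 1 can occur only when the task dimension is also exponential in $H$.

## 5 Conclusion and Limitations

We determined the degree of near-optimal classifier policies in three regimes. Several questions remain.

- The bounds of Theorems 1 and 3 match only for fixed $H$, and we prove the upper bound of Theorem 2 only for $A=H=2$.
- Our lower bounds concern the worst task. They constrain degree, not the number of parameters.
- The lower bounds and Theorem 1(i) apply directly to scores of the form $f_h(\phi(s,a),\psi(c))$. Theorems 2(i) and 3(i) use a separate polynomial for each state–action pair, so they have that form when $\phi$ distinguishes such pairs.

## References

- D. An, N. Linden, J.-P. Liu, A. Montanaro, C. Shao, J. Wang. Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. *Quantum*, 2021.
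- R. Beals, H. Buhrman, R. Cleve, M. Mosca, R. de Wolf. Quantum lower bounds by polynomials. *JACM*, 2001.
- R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.
- S. Ben-David, A. Bouland, A. Garg, R. Kothari. Classical lower bounds from quantum upper bounds. *FOCS*, 2018.
- A. Bouland, L. Chen, D. Holden, J. Thaler, P. N. Vasudevan. On the power of statistical zero knowledge. *FOCS*, 2017.
- K. Dong, Y. Luo, T. Yu, C. Finn, T. Ma. On the expressivity of neural networks for deep reinforcement learning. *ICML*, 2020.
- K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Programming*, 2021.
- G. Feng, H. Zhong. Rethinking model-based, policy-based, and value-based reinforcement learning via the lens of representation complexity. *NeurIPS*, 2024.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
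- A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.*, 1974.
- D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. AMS*, 2015.
- M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- A. Khatamov. Polynomial and rational approximation of functions of several variables with convex derivatives in the $L_p$-metric. *Izvestiya Math.* 44, 1995.
- M. G. Krein, A. A. Nudelman. *The Markov Moment Problem and Extremal Problems*. AMS, 1977.
- A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 2008.
- M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 1964.
- D. J. Newman, H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.
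- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- V. A. Popov. Uniform rational approximation of the class $V_r$ and its applications. *Acta Math. Acad. Sci. Hungar.*, 1977.
- Y. Sun, G. Wang, J. Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. Preprint, 2026.
- Y. Syed, G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.
- X. Zhang, R. Huang, Y. Du. World Action Planner: Generalizable robot decision-making with action-conditioned world models. arXiv:2607.27599, 2026.

---

**Appendix Overview.** Appendix A credits the techniques we borrow. Appendix B proves Theorems 1–3 in order and ends with the technical lemmas, including the classical facts (F1)–(F5).

## A Additional Related Works

**Planning and nested expectations.** Planning at a cost independent of the state space goes back to Kearns et al. (2002). The proof of Theorem 1(i) adapts multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023) and its quantum versions (An et al., 2021; Sun et al., 2026). Polynomials replace the quantum subroutines, in the spirit of Beals et al. (2001). Lemma 3 is a continuous relative of the OR-composition bound of Ben-David et al. (2018).

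**Moment matching.** We use the limited-independence construction of Joffe (1974) and the symmetrization of Minsky and Papert (1969). Lemma 9 is a classical fact about the Markov moment problem (Krein and Nudelman, 1977). The point sets of Lemma 5 are related to equal-weight quadrature (Kane, 2015).

**Polynomial kernels.** Squared kernels on balls and spheres are classical (Newman and Shapiro, 1964; Fang and Fawzi, 2021). Lemma 6 uses them for an arbitrary measure, through an identity of the same kind as the IMS localization formula.

## B Theoretical Insights

### B.1 Setup

Write $\mathrm{gap}_h(s,a;x)=V_h^*(s;x)-Q_h^*(s,a;x)$. Telescoping gives
$$V_1^*(s;x)-V_1^\pi(s;x)=\mathbb E_\pi\sum_{h=1}^H\mathrm{gap}_h(s_h,a_h;x).\tag{1}$$

Our hard instances are finite. Their tasks have a constant coordinate, so rewards may be affine in the other coordinates. An action that *ends the episode* leads to an absorbing state with zero reward.

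With one-hot features $\phi$ of dimension $d$, every finite instance is a linear MDP satisfying the normalizations of Zhang et al. To see this, restrict to the span of $X$. By John's theorem, there are coordinates in which $\mathrm{conv}(X\cup-X)$ lies in the unit ball and contains the ball of radius $1/\sqrt{d'}$. Each row of $\Theta_h$ then has norm at most $\sqrt{d'}$, so $\|\Theta_h\|_F\le\sqrt{dd'}$.

**Lemma 1 (Moment test).** *Let $\nu_+,\nu_-$ be finitely supported task distributions with equal moments up to degree $n$. At the initial state $s_1$, suppose that every action except $1$ has gap greater than $\epsilon$ on $\operatorname{supp}\nu_+$, and every action except $2$ has gap greater than $\epsilon$ on $\operatorname{supp}\nu_-$. Then no classifier of degree $n$ is $\epsilon$-optimal.*

*Proof.* By (1), the polynomial $f_1(s_1,1;\cdot)-f_1(s_1,2;\cdot)$ would be nonnegative on $\operatorname{supp}\nu_+$ and negative on $\operatorname{supp}\nu_-$. But its means under $\nu_+$ and $\nu_-$ are equal. ∎

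We will twice use the following special case. Suppose that action $1$ has optimal value $F(x)\in[0,1]$, with
$$\min_{\operatorname{supp}\nu_+}F-\max_{\operatorname{supp}\nu_-}F>2\epsilon .\tag{2}$$
Let action $2$ pay the midpoint of these two numbers and end the episode. Let all further actions pay zero and end the episode. The gap conditions of Lemma 1 then hold.

### B.2 Unrestricted Task Dimension

#### B.2.1 Upper Bound

An *experiment of degree $k$* is a discrete random variable whose outcome probabilities, as functions of $x\in X$, are polynomials of degree at most $k$. Running experiments in sequence, even adaptively, adds their degrees. Post-processing and mixing with task-independent weights do not increase the degree. Countable mixtures are allowed, because polynomials of bounded degree on $X$ form a finite-dimensional space. Every polynomial $p:X\to[0,1]$ defines a coin with bias $p$.

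We use bisection with inexact comparisons. Suppose a number lies in a known interval of length $B$, and comparisons with a threshold are correct whenever the number is more than $\gamma$ from that threshold. Then $O(\log(2+B/\gamma))$ comparisons locate it within $2\gamma$.

Below, $\tilde O$ hides constants depending on $H$ and powers of logarithms of $A$, the inverse accuracy and the inverse failure probability $1/\beta$.

**Lemma 2.** **(a)** *Let $Y$ be an experiment of degree $k$ with values in an interval of length $B$. Some experiment of degree $\tilde O(k(1+B/\tau))$ is within $\tau$ of $\mathbb EY$ with probability at least $1-\beta$.*

**(b)** *Let $Y_1,\dots,Y_A$ be experiments of degree $k$, where $Y_a$ is within $\tau$ of $Q_a(x)\in[0,H]$ with probability at least $1-\beta$. Some experiment of degree $\tilde O(k\sqrt A)$ is within $2\tau$ of $\max_aQ_a(x)$ with probability $1-O(A\beta\log(2+H/\tau))$.*

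*Proof.* (a) After rescaling, $\mathbb EY$ is a polynomial $X\to[0,1]$ of degree $k$. Compose it with the threshold polynomials of (F1) to obtain comparison coins, and bisect.

(b) Let $T$ be the multilinear approximation of OR from (F2), and let $p_a=\Pr(Y_a>b)$. Then $T(p_1,\dots,p_A)=\mathbb E\,T(z)$, where the $z_a$ are independent coins with biases $p_a$. This is therefore a coin of degree $\tilde O(k\sqrt A)$ whose bias is within $\beta$ of $\Pr(\max_aY_a>b)$. Whenever $|\max_aQ_a-b|>\tau$, it compares correctly with probability at least $1-(A+1)\beta$. Bisect. ∎

*Proof of Part (i), Theorem 1.* We prove the following claim by backward induction on $h$. For every $s$, $\tau\le H$ and $\beta$, some experiment with values in $[0,H]$ and degree $\tilde O(A^{(H-h+1)/2}/\tau)$ is within $\tau$ of $V_h^*(s;x)$ with probability at least $1-\beta$. The case $h=H+1$ is trivial.

Let $\tau_j=H2^{-j}$, and let $J$ be the least index with $\tau_J\le\tau/8$. Put $\beta'=\tau/(8H(2J+1))$. Let $Y_j(s')$ estimate $V_{h+1}^*(s';x)$ with accuracy $\tau_j$ and failure probability $\beta'$, taking $Y_0=0$.

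Fix an action $a$. For $1\le j\le J$, define $Z_j$ by drawing $s'\sim\mathbb P_h(\cdot\mid s,a)$ and clipping $Y_j(s')-Y_{j-1}(s')$ to $[-3\tau_j,3\tau_j]$. Clipping changes the outcome with probability at most $2\beta'$, so
$$\Big|\sum_{j=1}^J\mathbb EZ_j-\mathbb P_hV_{h+1}^*(s,a;x)\Big|\le\tau_J+(2J+1)H\beta'\le\frac\tau4 .$$

The experiment $Z_j$ has degree $\tilde O(A^{(H-h)/2}/\tau_j)$ and a range of length $6\tau_j$, and $\tau_j>\tau/16$. By Lemma 2(a), we can estimate $\mathbb EZ_j$ within $\tau/(4J+4)$ at degree
$$\tilde O\Big(\frac{A^{(H-h)/2}}{\tau_j}\cdot\frac{\tau_j}{\tau}\Big)=\tilde O\Big(\frac{A^{(H-h)/2}}\tau\Big).$$
The reward is the mean of a coin of degree one, so it can be estimated in the same way. The sum of these $J+1$ estimates is within $\tau/2$ of $Q_h^*(s,a;x)$.

Now apply Lemma 2(b) and clip to $[0,H]$. Choosing the intermediate failure probabilities small enough costs only logarithmic factors. This proves the claim, and each step adds $O(1)$ to the power of the logarithm.

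Take $\tau=\epsilon/(4H)$ and $\beta=\epsilon/(4H^2)$. The mean $\widehat V_{h+1}(s';x)$ of the resulting experiment is a polynomial within $\epsilon/(2H)$ of $V_{h+1}^*$. Since $h+1\ge2$, its degree is $\tilde O(\sqrt L/\epsilon)$. The score $f_h=r_h+\mathbb P_h\widehat V_{h+1}$ is within $\epsilon/(2H)$ of $Q_h^*$. Each chosen action therefore has gap at most $\epsilon/H$, and (1) gives $\epsilon$-optimality. In a linear MDP, both terms of $f_h$ are linear in $\phi(s,a)$. ∎

#### B.2.2 Lower Bound

**Lemma 3.** *Let $L\ge2$ and $\eta\le1/8$. If a polynomial $p$ of degree $n$ is within $\eta$ of $\max(y)=\max_ly_l$ on $[-1,1]^L$, then $n\ge\sqrt L/(160\eta)$.*

*Proof.* Let $p_j$ be the homogeneous part of $p$ of degree $j$. Since $\max$ is positively homogeneous, $|p(y)-2p(y/2)|\le3\eta$ on the cube. The homogeneous parts of this difference are $(1-2^{1-j})p_j$. Applying (F3) along lines through the origin gives
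$$|p_j(y)|\le6\eta\,n^j/j!\qquad(j\ge2,\ y\in[-1,1]^L).$$
Put $\delta=8\eta$ and $q_k(z)=\delta^{-1}\sum_{j\le k}p_j(\delta z)$. For $k\ge1$ and $z\in\{0,1\}^L$,
$$|q_k(z)-\mathrm{OR}(z)|\le\frac18+\frac34\sum_{j>k}\frac{(n\delta)^j}{j!}.$$

If $n\delta\le1/2$, the right side is below $1/4$ for $k=1$. This is impossible: an affine function of two bits satisfies $q(00)+q(11)=q(01)+q(10)$, whereas for OR the two sides are $1$ and $2$.

Hence $n\delta>1/2$. Take $k=\lceil2en\delta\rceil$, so that $3\le k\le8n\delta$. The $j$-th term of the sum is at most $2^{-j}$, so the error is below $1/3$. By (F2), $64n\eta\ge k\ge\sqrt{L/6}$. ∎

*Proof of Part (ii), Theorem 1.* Let $\eta=4\epsilon$, and let $n$ be the largest integer below $\sqrt L/(640\epsilon)$. Then $n\ge1$.

By Lemma 3, the uniform distance from $\max$ to the polynomials of degree $n$ exceeds $\eta$. The Hahn–Banach theorem gives a signed measure of total variation one that annihilates these polynomials and integrates $\max$ to more than $\eta$. Its positive and negative parts each have mass $1/2$. Normalizing them gives distributions $P_+,P_-$ on $[-1,1]^L$ with equal moments up to degree $n$ and
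$$\mathbb E_{P_+}\max-\mathbb E_{P_-}\max>8\epsilon .$$
By Carathéodory's theorem we may take both to be finitely supported. Order their atoms by the value of $\max$. This gives maps $y_\pm:[0,1)\to[-1,1]^L$ that send the uniform law to $P_\pm$ and for which $\max\circ\,y_\pm$ is monotone.

Choose a prime $q>n$. Let $g$ be a uniformly random *monic* polynomial of degree $n$ over $\mathbb F_q=\{0,\dots,q-1\}$. Put $U_j=(g(j)+\xi_j)/q$ for $j\in\mathbb F_q$, where the $\xi_j$ are independent and uniform on $[0,1)$. By interpolation, any $n$ of the $U_j$ are independent and uniform.

Let $\nu_\pm$ be the law of the task $x=(1,(x_j)_{j\in\mathbb F_q})$ with blocks $x_j=y_\pm(U_j)$. A monomial of degree at most $n$ involves at most $n$ blocks, so its mean is a product of moments of $P_\pm$. Hence $\nu_+$ and $\nu_-$ have equal moments up to degree $n$.

By (F5), *every* realization of $(U_j)$ has discrepancy $O(n\log q/\sqrt q)$. The function $\max\circ\,y_\pm$ has total variation at most $2$. Integration by parts shows that, for a suitable $q=\tilde O(n^2/\epsilon^2)$,
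$$\Big|\frac1q\sum_j\max(x_j)-\mathbb E_{P_\pm}\max\Big|\le2\epsilon\qquad\text{on all of }\operatorname{supp}\nu_\pm .$$

It remains to define the MDP. Action $1$ at the initial state pays zero and moves to the root of one of $q$ trees, chosen uniformly. In tree $j$, the remaining $H-1$ actions select one of $L$ leaves deterministically. The last action pays $(1+x_{j,l})/2$ for leaf $l$, and there are no other rewards. Thus
$$F(x)=\frac12+\frac1{2q}\sum_j\max(x_j),$$
which satisfies (2). Lemma 1 gives $N>n$. The number of states and the task dimension are $O(qL)=\tilde O(L^2/\epsilon^4)$. ∎

### B.3 The Crossover

#### B.3.1 Upper Bound

For a finitely supported probability measure $\mu$ on $X$, let $\mathcal P_k\subset L^2(\mu)$ be the restrictions of the polynomials of degree at most $k$, and let $D_k=\dim\mathcal P_k$.

**Lemma 4.** *Let $\Delta=\ell_0+\sum_{i\ge1}\lambda_i|\ell_i|$, where the $\ell_i$ are linear, $|\ell_i|\le1$ on $X$ for $i\ge1$, and $\sum_i|\lambda_i|\le1$. For every $n\ge1$ there are polynomials $R,W$ of degree at most $10n$ such that*
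$$|\Delta W-R|<\frac{2d'}{n^2}\,W\qquad\text{on }X.$$

*Proof.* Apply Lemma 7 on $X\times\{\pm1\}$ to the functions $\pm(\Delta W-R)-2d'n^{-2}W$. It then suffices to prove the inequality after integration against an arbitrary finitely supported $\mu$.

Lemma 8 with $w=2$ and $J=n$ gives $k\le4n-2$ such that $D:=D_{k+2}$ satisfies
$$D-D_k\le(1-2^{-d'/n})D\le d'D/n .$$
Let $W=\sum_{i=1}^Dp_i^2$ for an orthonormal basis $(p_i)$ of $\mathcal P_{k+2}$. Then $W\in\mathcal P_{8n}$ and $\int W\,d\mu=D$. The values of $W$ on $\operatorname{supp}\mu$ do not depend on the basis. Define the seminorm
$$\sigma(f)=\min_{R\in\mathcal P_{10n}}\int|fW-R|\,d\mu ,$$
which vanishes on affine functions.

Fix a linear $\ell$ with $|\ell|\le1$ on $X$. For $t>0$, put $g_t=t^2/(\ell^2+t^2)$. The Chebyshev polynomial $T_{2n}$ is even, so
$$\tilde g_t=g_t\cdot\Big(1-\frac{T_{2n}(\ell)}{T_{2n}(\mathrm it)}\Big)$$
is a real polynomial of degree at most $2n$. It satisfies $|g_t-\tilde g_t|\le1/\cosh(2n\operatorname{arsinh}t)$ on $X$.

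Multiplication by $\ell^2+t^2$ is injective on $L^2(\mu)$. We may therefore choose the basis so that its first $D_k$ elements lie in $(\ell^2+t^2)\mathcal P_k$. For these elements, $g_tp_i^2$ already belongs to $\mathcal P_{10n}$. For the other $D-D_k$ elements, replace $g_tp_i^2$ by $\tilde g_tp_i^2$. This gives
$$\sigma(g_t)\le\frac{d'D}{n\cosh(2n\operatorname{arsinh}t)} .$$

Now use $|\ell|=\frac2\pi\int_0^\infty(1-g_t)\,dt$ and substitute $t=\sinh u$:
$$\sigma(|\ell|)\le\frac{2d'D}{\pi n}\int_0^\infty\frac{\cosh u}{\cosh2nu}\,du\le\frac{2d'D}{\pi n}\cdot\frac2{2n-1}\le\frac{4d'D}{\pi n^2}.$$
The same $W$ serves every $\ell$. By the triangle inequality, $\sigma(\Delta)<2d'n^{-2}\int W\,d\mu$. ∎

*Proof of Part (i), Theorem 2.* At the second step, the rewards themselves are optimal scores. At a first-step state $s$, let $\Delta=Q_1^*(s,1;\cdot)-Q_1^*(s,2;\cdot)$. Since $\max\{a,b\}=\frac12(a+b+|a-b|)$, this has the form required by Lemma 4, with
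$$\ell_{s'}=r_2(s',1;\cdot)-r_2(s',2;\cdot),\qquad\lambda_{s'}=\tfrac12\big(\mathbb P_1(s'\mid s,1)-\mathbb P_1(s'\mid s,2)\big).$$
For $n=\lceil\sqrt{2d'/\epsilon}\,\rceil$ we obtain $W>0$ and $|\Delta-R/W|<\epsilon$. The scores $(R,0)$ then choose an action with gap at most $\epsilon$.

Alternatively, Jackson's theorem approximates $|t|$ on $[-1,1]$ within $\epsilon$ at degree $O(1/\epsilon)$. Substituting this polynomial into $\Delta$ gives the other bound. ∎

#### B.3.2 Lower Bound

For an integer $J\ge1$, define the $2\pi$-periodic function
$$G(u)=\frac1J\sum_{l=0}^{J-1}\Big|\sin\Big(\frac u{2J}-\frac{\pi l}J\Big)\Big|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos lu}{4l^2J^2-1}.$$
The second expression follows from the Fourier series of $|\sin|$. We write $\langle\cdot\rangle$ for the mean over a period.

**Lemma 5.** *For every $k\ge1$ and $M=200k$, there are angles $u_1,\dots,u_M$ and $v_1,\dots,v_M$ such that*
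$$\sum_je^{\mathrm ilu_j}=\sum_je^{\mathrm ilv_j}\quad(|l|\le k),\qquad\sum_jG(u_j)-\sum_jG(v_j)>\frac4{J^2}.$$

*Proof.* The angles will be the jumps of an integer-valued function. Let $\Phi_k(u)=\sum_{|j|<k}(1-|j|/k)e^{\mathrm iju}\ge0$ be the Fejér kernel, and put
$$\Psi(u)=20\sin(2ku)\,\Phi_k(u)=20\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\sin\big((2k+j)u\big).$$
Its frequencies lie strictly between $k$ and $3k$. Since $\langle\Phi_k\rangle=1$, (F4) bounds its total variation by $120\pi k$.

The total variation of $\lfloor\Psi+\alpha\rfloor$, averaged over $\alpha\in[0,1)$, equals that of $\Psi$. Fix an $\alpha$ for which it is at most $120\pi k$. Apply Lemma 9 to the fractional part of $\Psi+\alpha$ to obtain a set $E$, and let
$$Z=\lfloor\Psi+\alpha\rfloor+\mathbf 1_E .$$
Then $Z$ is integer-valued and $|Z-\Psi-\alpha|\le1$. Its Fourier coefficients vanish for $1\le|l|\le k$. Its total variation is at most $120\pi k+2k+2<2M$.

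List the downward jumps of $Z$ as $(u_j)$ and the upward jumps as $(v_j)$, with multiplicity. The lists have equal length, and we pad both with zeros to length $M$. For every periodic Lipschitz function $g$,
$$\sum_jg(u_j)-\sum_jg(v_j)=2\pi\langle g'Z\rangle .$$
Taking $g=e^{\mathrm ilu}$ proves the first claim.

For the second, write $G'=\sum_{l\ge1}b_l\sin lu$ in $L^2$, where $\frac1{\pi J^2l}\le b_l\le\frac4{3\pi J^2l}$. Then
$$\langle G'\Psi\rangle=10\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)b_{2k+j}\ge\frac{10}{3\pi J^2},\qquad\langle(G')^2\rangle\le\frac4{27J^4}.$$
Since $\langle G'\rangle=0$, Cauchy–Schwarz gives
$$2\pi\langle G'Z\rangle\ge\frac{2\pi}{J^2}\Big(\frac{10}{3\pi}-\frac2{\sqrt{27}}\Big)>\frac4{J^2}.\qquad∎$$

*Proof of Part (ii), Theorem 2.* Tasks have the form $x=(1,(\cos\theta_j,\sin\theta_j)_{j\le M})$. Action $1$ pays zero and moves to a uniformly random state $(j,l)$, with $1\le j\le M$ and $0\le l<J$. There, two actions pay $\frac12(1\pm\sin(\theta_j-\pi l/J))$, any others pay zero, and the episode ends. Thus
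$$F(x)=\frac12+\frac1{2M}\sum_jG(2J\theta_j).$$

Under $\nu_+$, let $\theta_j=(u_{\varsigma(j)}+2\pi i_j)/(2J)$. Here $\varsigma$ is a uniform permutation, and the $i_j$ are independent and uniform on $\{0,\dots,2J-1\}$. Define $\nu_-$ in the same way from $(v_j)$. The function $F$ is constant on each support, and by Lemma 5 its two values differ by more than $1/(100kJ^2)$.

We claim that the moments agree up to degree $2Jk$. A polynomial of that degree is a linear combination of characters $\exp(\mathrm i\sum_jn_j\theta_j)$ with $\sum_j|n_j|\le2Jk$. Such a character has mean zero unless $n_j=2Jl_j$ for integers $l_j$. In that case $\sum_j|l_j|\le k$, and its mean under $\nu_+$ is
$$\frac1{M!}\sum_\varsigma\prod_je^{\mathrm il_ju_{\varsigma(j)}}.$$
Apply inclusion–exclusion over coincidences among the indices $\varsigma(j)$. This expresses the sum as a fixed polynomial in the power sums $\sum_ie^{\mathrm ilu_i}$, where $l$ ranges over subset sums of $(l_j)$. All of these have $|l|\le k$, so Lemma 5 proves the claim.

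Lemma 1 and (2) now give $N>2Jk$ whenever $400k+1\le d'$ and $200kJ^2\epsilon\le1$. For $d'>400$, take
$$k=\Big\lfloor\min\Big\{\frac{d'-1}{400},\frac1{200\epsilon}\Big\}\Big\rfloor,\qquad J=\big\lfloor(200k\epsilon)^{-1/2}\big\rfloor .$$
Then $2Jk\ge\sqrt{k/(200\epsilon)}$, which has the required order.

For $3\le d'\le400$, use the same construction with $M=1$, $u_1=\pi$ and $v_1=0$. The moments agree up to degree $2J-1$, and $G(\pi)-G(0)>2/(\pi J^2)$. Taking $J=\lfloor(2\pi\epsilon)^{-1/2}\rfloor$ gives $N=\Omega(\epsilon^{-1/2})$. ∎

### B.4 Unrestricted Actions

#### B.4.1 Upper Bound

**Lemma 6.** *Let $\mathcal L$ be a family of linear functions $X\to[0,B]$ whose pointwise maximum $F$ is attained at every point. For each integer $w\ge1$, there are finitely many $\ell_i\in\mathcal L$ and nonnegative polynomials $W_i$ of degree at most $4d'w-2$ such that*
$$\sum_iW_i\,(F-\ell_i-B/w^2)<0\qquad\text{on }X.$$

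*Proof.* The family $\mathcal L$ is bounded in a finite-dimensional subspace of $C(X)$. It is therefore equicontinuous, and $F$ is continuous. The displayed sums form a convex cone in a finite-dimensional space. By Lemma 7, it suffices to make the integral negative for an arbitrary finitely supported $\mu$.

Let $\Pi_j(x,y)$ be the kernel of the orthogonal projection onto $\mathcal P_j\ominus\mathcal P_{j-1}$, and let $m_j=D_j-D_{j-1}$. Lemma 8 with $J=d'$ gives $1\le k\le2d'w-w$ with $D_{k+w}\le2D_k$. Let $\chi_j$ equal $1$ for $j\le k$, decrease linearly to $0$ at $j=k+w$, and vanish afterwards. Put $K=\sum_j\chi_j\Pi_j$.

For $y\in\operatorname{supp}\mu$, choose $\ell_y\in\mathcal L$ with $\ell_y(y)=F(y)$, and set $W_y(x)=\mu(y)K(x,y)^2$. These polynomials have the required degree, and
$$\int\sum_yW_y\,d\mu=\sum_j\chi_j^2m_j\ge D_k .$$

Consider the symmetric array
$$\Gamma_{ij}=\iint\ell_y(x)\,\Pi_i(x,y)\,\Pi_j(x,y)\,d\mu(x)\,d\mu(y).$$
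It has three properties.

1. Multiplication by $\ell_y$ raises degree by at most one, so $\Gamma_{ij}=0$ for $|i-j|\ge2$.
2. The projections sum to the identity on $L^2(\mu)$, so $\sum_j\Gamma_{ij}=\int F(y)\Pi_i(y,y)\,d\mu(y)$.
3. By orthogonality we may replace $\ell_y$ by $\ell_y-B/2$ when $i\ne j$. Cauchy–Schwarz then gives $|\Gamma_{j,j+1}|\le\frac B2\sqrt{m_jm_{j+1}}$.

Since $\int K(x,y)^2d\mu(y)=\sum_i\chi_i^2\Pi_i(x,x)$, the first two properties give
$$\int\sum_yW_y(F-\ell_y)\,d\mu=\sum_{i,j}\Gamma_{ij}(\chi_i^2-\chi_i\chi_j)=\sum_j\Gamma_{j,j+1}(\chi_j-\chi_{j+1})^2 .$$
By the third property, this is at most $\frac B{2w^2}(D_{k+w}-D_{k-1})$, which is less than $BD_k/w^2$. ∎

*Proof of Part (i), Theorem 3.* Fix $(h,s)$ and let $w=\lceil H/\sqrt\epsilon\,\rceil$. Apply Lemma 6 with $B=H$ to the functions $V_h^\pi(s;\cdot)$, where $\pi$ ranges over deterministic task-independent policies. Their maximum is $V_h^*(s;\cdot)$.

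Let $a_i$ be the action that the policy defining $\ell_i$ takes at $(h,s)$. Put $W=\sum_iW_i$ and $R=\sum_iW_i\ell_i$. Then $W>0$ on $X$. By compactness, some $\eta>0$ satisfies $R/W-\eta\ge V_h^*(s;\cdot)-H/w^2$ on $X$. Define
$$f_h(s,a;\cdot)=\sum_{i:\,a_i=a}W_i\,(W\ell_i-R+\eta W).$$

These scores have degree at most $8d'w$, and they sum to $\eta W^2>0$. The chosen action $a$ therefore has a positive score, so some $i$ with $a_i=a$ has $\ell_i>R/W-\eta$. Since $Q_h^*(s,a;\cdot)\ge\ell_i$, the gap of $a$ is at most $H/w^2\le\epsilon/H$. Now apply (1). ∎

#### B.4.2 Lower Bound

*Proof of Part (ii), Theorem 3.* Let $n=N(\epsilon;d',\infty,H)$, $m=d'-1$ and $\delta=m/(3(n+m))$. By volume comparison, the unit ball of $\mathbb R^m$ contains a $\delta$-separated set of size at least
$$\delta^{-m}>\big(e(n+m)/m\big)^m\ge\binom{n+m}m .$$
Some nonzero signed measure on this set therefore annihilates all polynomials of degree at most $n$. Its normalized positive and negative parts $\nu_+,\nu_-$ have disjoint supports and equal moments up to degree $n$.

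Tasks are $x=(1,z)$, with $z$ in either support. The first step pays nothing. Actions $1$ and $2$ lead to absorbing states $s_+$ and $s_-$, and all other actions end the episode. The actions at $s_\pm$ are indexed by $y\in\operatorname{supp}\nu_\pm$, with repetitions if needed, and pay
$$\tfrac14\big(3+2\langle y,z\rangle-\|y\|^2\big)=\tfrac14\big(3+\|z\|^2-\|z-y\|^2\big)\in[0,1].$$

On each task, every wrong first action has gap at least $(H-1)\delta^2/4$. An $\epsilon$-optimal classifier of degree $n$ exists, so Lemma 1 forces $(H-1)\delta^2/4\le\epsilon$. Hence
$$n\ge m\Big(\frac16\sqrt{\frac{H-1}\epsilon}-1\Big)\ge\frac m{12}\sqrt{\frac{H-1}\epsilon}.\qquad∎$$

### B.5 Technical Lemmas

**Lemma 7 (Separation).** *Let $Y$ be a compact metric space, and let $\mathcal K$ be a convex cone in a finite-dimensional subspace of $C(Y)$. Suppose that every finitely supported probability measure gives some member of $\mathcal K$ a negative integral. Then some member of $\mathcal K$ is negative everywhere.*

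*Proof.* Otherwise $\mathcal K$ is disjoint from the open convex cone of negative functions. The Hahn–Banach and Riesz theorems then give a probability measure with nonnegative integral on all of $\mathcal K$. By Carathéodory's theorem, a finitely supported probability measure has the same integrals on the span of $\mathcal K$. This contradicts the hypothesis. ∎

**Lemma 8 (Slow growth).** *For every finitely supported $\mu$ on $\mathbb R^{d'}$ and all integers $J,w\ge1$, some $k$ with $Jw\le k\le2Jw-w$ satisfies $D_{k+w}\le2^{d'/J}D_k$.*

*Proof.* Order the monomials by degree and then lexicographically. Call a monomial *standard* if, on $\operatorname{supp}\mu$, it is not a linear combination of earlier ones. The standard monomials of degree at most $k$ form a basis of $\mathcal P_k$. The order respects multiplication, so divisors of standard monomials are standard.

The map $x^\alpha\mapsto x^{\lfloor\alpha/2\rfloor}$ is at most $2^{d'}$-to-one and at least halves the degree. Hence $D_{2Jw}\le2^{d'}D_{Jw}$. The $J$ ratios $D_{k+w}/D_k$ for $k=Jw,\,Jw+w,\dots,\,2Jw-w$ thus have product at most $2^{d'}$, and the smallest proves the claim. ∎

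**Lemma 9 (Markov–Krein).** *For every measurable $f$ from the circle to $[0,1]$, there is a set $E$ whose indicator has at most $2k+2$ jumps and has the same Fourier coefficients as $f$ for $|l|\le k$.*

*Proof.* Map each $[0,1]$-valued function to its real Fourier coefficients of order at most $k$, together with its coefficient on $\cos(k+1)u$. The image is convex, and it is compact by weak-$*$ compactness. Starting from the image of $f$, increase the last coordinate until reaching the boundary, and let $\tilde f$ represent that boundary point.

A supporting hyperplane gives a nonzero trigonometric polynomial $p$ of degree at most $k+1$ such that $\tilde f$ maximizes $\langle p\tilde f\rangle$. Thus $\tilde f=\mathbf 1\{p>0\}$ almost everywhere, and $p$ has at most $2k+2$ zeros. ∎

**Classical facts.**

- **(F1)** For every $b$ and all $\gamma,\beta\in(0,1/2)$, some polynomial $[0,1]\to[0,1]$ of degree $O(\gamma^{-1}\log(1/\beta))$ is at most $\beta$ below $b-\gamma$ and at least $1-\beta$ above $b+\gamma$. This follows from Jackson's theorem applied to a ramp, followed by a majority vote.
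- **(F2)** (Nisan and Szegedy, 1994.) The least degree of a polynomial within $1/3$ of OR on $\{0,1\}^L$ lies between $\sqrt{L/6}$ and $O(\sqrt L)$. Rescaling and a majority vote give a multilinear polynomial of degree $O(\sqrt L\log(1/\beta))$ that maps $\{0,1\}^L$ into $[0,1]$ and is within $\beta$ of OR there.
- **(F3)** (V. A. Markov.) If a polynomial of degree at most $n$ is bounded by one on $[-1,1]$, its $j$-th coefficient has modulus at most $n^j/j!$.
- **(F4)** (Bernstein–Zygmund.) A trigonometric polynomial $p$ of degree at most $n$ satisfies $\int|p'|\le n\int|p|$ over a period.
- **(F5)** (Weil.) Let $q$ be prime and let $g\in\mathbb F_q[t]$ have degree $n$, with $1\le n<q$. Then $\big|\sum_je^{2\pi\mathrm ilg(j)/q}\big|\le(n-1)\sqrt q$ whenever $q\nmid l$. By the Erdős–Turán inequality, the points $g(j)/q$ have discrepancy $O(n\log q/\sqrt q)$. That is, the fraction of them in any subinterval of $[0,1)$ differs from its length by at most this amount.
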